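\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ON}{\operatorname}
\newcommand{\STAB}{\ON{STAB}}
\newcommand{\FRAC}{\ON{FRAC}}
\newcommand{\QSTAB}{\ON{QSTAB}}
\newcommand{\NOD}{\ON{NOD}}
\newcommand{\HASH}{\ON{HASH}}
\newcommand{\RANK}{\ON{RANK}}
\newcommand{\gap}{\ON{gap}}
\newcommand{\tr}{\ON{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\ON{Id}}
\newcommand{\ind}{\mathbf{1}}

\title{The Strength of Compact Stable Set Relaxations on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifting a compact formulation of the maximum stable set problem can improve considerably on the Lov\'asz theta bound on random graphs, especially when the formulation has coefficients that are hard to compute. We determine how far any construction of this kind can go. A relaxation may depend arbitrarily on the graph, and its gap is its worst ratio to the optimum over nonnegative vertex weights. Consider $G(n,p)$ with $p$ bounded away from $1$ and $np$ at least a large constant, and let $\ell=\log(np)$. We prove that, with high probability, the smallest relaxation with gap $g$ has size $\exp(\Theta(\log n+\ell^2/(pg^2)))$, for $g$ between $1$ and a small constant times $\ell/\log\ell$. We also prove that the best gap at polynomial size is $\Theta(\min\{\sqrt{\ell/p},\,\ell/\log\ell\})$. Both statements hold for linear and for semidefinite relaxations. On $G(n,1/2)$ the best gap at polynomial size is thus $\Theta(\sqrt{\log n})$. It is attained by a new linear program with $O(n^2)$ inequalities, whereas any fixed number of Lov\'asz--Schrijver rounds on the clique and nodal formulations leaves a gap of $\Omega(\log n/\log\log n)$.
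\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $G=(V,E)$ be a simple graph on $n$ vertices. A subset of $V$ is \emph{stable} if it contains no edge. For weights $w\in\mathbb{R}^V_+$, the \emph{Stable Set Problem} (SSP) asks for the largest weight $\alpha_w(G)$ of a stable set; for unit weights we write $\alpha(G)$. Equivalently, one maximizes $w^\top x$ over
\[
\STAB(G)=\ON{conv}\{\chi^I: I\subseteq V \text{ stable}\},
\]
where $\chi^I$ is the incidence vector of $I$. Upper bounds come from replacing this polytope with a larger convex set that has a short description. The classical examples are the theta body, which yields the bound $\theta(G)$ of Lov\'asz~\cite{Lo}, and the sets produced by the operator $N_+(\cdot)$ of Lov\'asz and Schrijver~\cite{LS}.

Battista, Rossi and Smriglio~\cite{BRS} studied the trade-off between the strength of such bounds and their cost. They applied $N_+(\cdot)$ to compact formulations made of clique or nodal inequalities. On dense random graphs their best relaxation came from nodal inequalities whose coefficients are themselves stability numbers. It has polynomial size, although it is NP-hard to write down. Their experiments raise a question that goes beyond any one operator: how strong can a relaxation of given size be on a random graph, if there is no limit on the effort spent in building it?

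For unit weights the question is empty, since one may add the inequality $\sum_v x_v\le\alpha(G)$. However, a relaxation also has to serve the subproblems created by branching, which are induced subgraphs, and other objective functions. Its strength is therefore measured by
\[
\gap(P)=\sup_{w\in\mathbb{R}^V_+\setminus\{0\}}\ \frac{\sup\{w^\top x:x\in P\}}{\alpha_w(G)},\qquad P\supseteq\STAB(G).
\]
Braun, Fiorini and Pokutta~\cite{BFP} began the study of random graphs in this model, for linear programs (LPs) with gap $1$. Recent work~\cite{KL,PP} gives exponential lower bounds for semidefinite programs (SDPs), including bounds for the SSP at constant gap on specially constructed graphs. These results do not say how the size depends on the gap for a random graph, nor which gap can be reached at polynomial size.

In this work we answer both questions up to constant factors in the gap and in the logarithm of the size. Let $G=G(n,p)$, where $p$ is bounded away from $1$ and $np$ is at least a large constant, and put $\ell=\log(np)$. We prove (Theorem~\ref{th:main}) that, with high probability, the smallest relaxation with gap at most $g$ satisfies
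\begin{equation}
\label{eq:tradeoff}
\log(\text{size})=\Theta\Big(\log n+\frac{\ell^2}{p\,g^2}\Big)\qquad\text{for } 1\le g\le \frac{c\,\ell}{\log\ell},
\end{equation}
where $c>0$ is a constant. We also prove that the best gap at polynomial size is
\begin{equation}
\label{eq:best}
\Theta\Big(\min\Big\{\sqrt{\alpha(G)},\ \frac{\ell}{\log\ell}\Big\}\Big).
\end{equation}
In both cases the lower bound holds for all SDPs and uses only $0/1$ weights, while the upper bound is attained by an explicit LP.

For constant $p$, listing all stable sets with at most $k$ vertices gives gap $\alpha(G)/k$ at size $n^{O(k)}$. The square in~\eqref{eq:tradeoff} comes from a new relaxation that achieves the same gap, up to a factor $3$, at size $n^{O(1)}2^{O(k^2)}$. It lifts once, and then imposes exact constraints on sums of lifted variables. On $G(n,1/2)$ it reaches the optimal gap $\Theta(\sqrt{\log n})$ with $O(n^2)$ inequalities, while the relaxations of~\cite{BRS} have gap $\Omega(\log n/\log\log n)$. Sparse graphs behave differently. For instance, when $p=n^{-\varepsilon}$ with $0<\varepsilon<1$ fixed, the variable bounds and one rank inequality already attain~\eqref{eq:best}, and improving their gap by a sufficiently large constant factor requires an SDP of size $\exp(\Omega(n^{\varepsilon}))$.

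\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural unless a base is shown, and $[k]=\{1,\dots,k\}$. The set of neighbors of $v$ is $\Gamma(v)$, and $G[W]$ is the subgraph induced by $W$. A graph is \emph{$D$-degenerate} if each of its nonempty subgraphs has a vertex of degree at most $D$. Its vertices can then be ordered so that each has at most $D$ earlier neighbors, and it can be colored with at most $D+1$ colors. We write $\mathcal{S}^+_r$ for the cone of positive semidefinite (PSD) matrices of order $r$, $\langle A,B\rangle=\tr(AB)$ for symmetric $A$ and $B$, and $|R|$ for the Frobenius norm of a matrix $R$.

\subsection{The size of a relaxation}

A \emph{relaxation} is a convex set $P\subseteq\mathbb{R}^V$ containing $\STAB(G)$. It is an \emph{SDP relaxation of size $r$} if it is an affine image of the intersection of $\mathcal{S}^+_r$ with an affine space. It is a \emph{linear relaxation of size $r$} if the same holds with $\mathbb{R}^r_+$ in place of $\mathcal{S}^+_r$. This includes any polytope that is the projection of a system of $r$ linear inequalities and any number of equations. A linear relaxation is an SDP relaxation of the same size. Since $\STAB(G)$ has dimension $n$, we always have $r^2\ge n$.

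We use the following consequence of conic duality. It extends a theorem of Yannakakis~\cite{Ya}; see Gouveia, Parrilo and Thomas~\cite{GPT} and Braun, Pokutta and Zink~\cite{BPZ}.

\begin{lemma}
\label{lem:factor}
Let $P$ be an SDP relaxation of size $r$, and let $w_b^\top x\le c_b$ be a finite family of inequalities valid for $P$. Then there are $A_b,B_I\in\mathcal{S}^+_{r+1}$ with $\langle A_b,B_I\rangle=c_b-w_b^\top\chi^I$ for all $b$ and all stable sets $I$.
\end{lemma}

\subsection{Random graphs}
\label{sec:random}

Fix $p_0<1$. Whenever $G=G(n,p)$, we assume that $p=p(n)$ satisfies
\begin{equation}
\label{eq:range}
C_0/n\le p\le p_0,
\end{equation}
where $C_0$ is a sufficiently large constant depending on $p_0$. We set
\[
\ell=\log(np),\qquad t=\frac{\ell}{\log\ell},\qquad \beta=-\log(1-p),\qquad \bar\alpha=\lceil 3\ell/p\rceil .
\]
Thus $\beta=\Theta(p)$, and $\ell$ may be assumed larger than any given constant. The letters $c,C$ denote positive constants that may change from line to line. These and all implied constants depend only on $p_0$, unless stated otherwise. ``With high probability'' (w.h.p.) refers to $n\to\infty$.

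We use the Chernoff bound in the following form: a binomial variable with mean at most $\mu$ is at least $x\ge\mu$ with probability at most $e^{x-\mu}(\mu/x)^x$. For union bounds over sets of $s$ vertices, put $\omega(s)=1+\max\{0,\log(1/(ps))\}$ and note that
\begin{equation}
\label{eq:union}
\binom ns\le\Big(\frac{en}{s}\Big)^{s},\qquad \log\frac{en}{s}\le\ell+\omega(s),\qquad \sum_{s=1}^n\Big(\frac{en}{s}\Big)^{-s}=o(1).
\end{equation}

\begin{lemma}
\label{lem:random}
Let $p'=1-(1-p)^2\le 2p$. W.h.p.\ $G(n,p)$ has the following properties.
\begin{enumerate}
\item[(a)] Every nonempty $G[W]$ has average degree at most $p'|W|+C\ell$.
\item[(b)] Every $W\subseteq V$ satisfies $|W|\le (C\ell/p)\exp(2\beta\,\alpha(G[W]))$.
\item[(c)] $c\,\ell/p\le\alpha(G)\le\bar\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $|W|=s$ put $\mu=ps^2/2$ and $x=(p's+C\ell)s/2$. Then $x/\mu\ge\max\{2-p_0,1/(ps)\}$. Since this ratio is bounded away from $1$, the set $W$ spans at least $x$ edges with probability at most $\exp(-c\,x\log(x/\mu))\le\exp(-c'C\ell s\,\omega(s))$, where $c'>0$ does not depend on $C$. For large $C$ this is at most $(en/s)^{-2s}$, and~\eqref{eq:union} applies.

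(b) Repeatedly delete from $G[W]$ a vertex of minimum degree together with its neighbors. With the constant of (a), put $\sigma=(C\ell+1)/p'$. If one step leaves $s'$ out of $s$ vertices, then $s'+\sigma\ge(1-p')(s+\sigma)=e^{-2\beta}(s+\sigma)$. Nothing is left after at most $\alpha(G[W])$ steps, which gives the claim.

(c) The lower bound is (b) for $W=V$. The expected number of stable sets of size $\bar\alpha$ is at most $\big((en/\bar\alpha)e^{-p(\bar\alpha-1)/2}\big)^{\bar\alpha}\le e^{-(\ell-1)\bar\alpha/2}=o(1)$.
\end{proof}

\section{Known relaxations of the SSP and their limits}
\label{sec:review}

We recall the constructions and the lower bounds that are closest to our results.

\subsection{Linear relaxations}

The polytopes $\FRAC(G)$ and $\QSTAB(G)$ consist of the points of $[0,1]^V$ that satisfy all edge inequalities and all clique inequalities, respectively. The strongest nodal polytope $\NOD(G,\alpha)$ of~\cite{BRS,LRSm} is cut out of $[0,1]^V$ by
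\[
\sum_{u\in\Gamma(v)}x_u\le\alpha(G[\Gamma(v)])\,(1-x_v),\qquad v\in V .
\]
The value of unlimited preprocessing was already observed by Bazzi, Fiorini, Pokutta and Svensson~\cite{BFPS}. Using an idea of Feige and Jozeph, they gave every graph an LP of size $O(n)$ with gap $O(\sqrt n)$. They also found graphs on which no polynomial-size LP or SDP has constant gap.

For $G(n,p)$, Braun, Fiorini and Pokutta~\cite{BFP} proved that exact LPs have superpolynomial size when $p$ lies between $\Omega(\log^{6+\varepsilon}n/n)$ and $o(1/\log n)$. The exponents of their upper and lower bounds differ essentially by a square. They proposed a conjecture on sparse graphs to close this difference, and Pelleriti and Pokutta~\cite{PP} have since proved it. Our concern is the dependence on the gap.

\subsection{SDP relaxations}

For a convex set $P\subseteq[0,1]^V$, let $\hat P$ be the cone generated by $\{1\}\times P$. A point $x$ belongs to $N_+(P)$ if there is a PSD matrix whose first column and diagonal both equal $(1,x)$, and such that each column, and the first column minus each column, lies in $\hat P$. The operator is monotone in $P$, and $N_+(\FRAC(G))$ is contained in the theta body, hence in $\QSTAB(G)$~\cite{LS}. Juh\'asz~\cite{Ju} proved that w.h.p.\ $\theta(G(m,1/2))\le(2+o(1))\sqrt m$. Feige and Krauthgamer~\cite{FK} proved that, for fixed $j$, w.h.p.\ the maximum of $\sum_v x_v$ over $N_+^j(\FRAC(G(m,1/2)))$ is $\Omega_j(\sqrt m)$.

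Lower bounds for arbitrary SDPs go back to Lee, Raghavendra and Steurer~\cite{LRS}, who approximated the factors in Lemma~\ref{lem:factor} by squares of low degree. Smoothing arguments for such factors now give exponential bounds for constraint satisfaction problems (Kothari and Lin~\cite{KL}) and for matchings~\cite{OAI}. Pelleriti and Pokutta~\cite{PP} obtained size $\exp(\Omega(n))$ for the SSP at every constant gap, on graphs built from linear equations. They regard the slack of a solution as a polynomial in the instance, and evaluate it at an instance fitted to that solution. Planted instances had been used for LP lower bounds by Brown-Cohen and Raghavendra~\cite{BCR}.

Section~\ref{sec:lower} follows this outline, but it needs a different approximation lemma. The general rank bound of~\cite{PP} assumes exactly $2d$-wise uniform binary strings, and its exponent is linear in $d$. The stable sets of $G(n,1/2)$ are not even pairwise uniform. They also have only $O(\log n)$ vertices, so a constant factor per degree would yield only a polynomial bound.

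\section{New upper bounds from linear relaxations}
\label{sec:upper}

\subsection{Relaxation $\HASH(G,k,L)$}

Let $G$ be any graph, let $k\in[n]$, and let $L\ge k$ be a power of two. We first relax the stable sets with at most $k$ vertices, in three steps. The construction combines the exact subgraph constraints studied by Gaar and Rendl~\cite{GR} with color coding~\cite{AYZ}, which Kaibel, Pashkovich and Theis~\cite{KPT} used for extended formulations.

\subsubsection*{Step 1 (Lifting)}
Introduce a symmetric matrix $X$ that stands for $xx^\top$, and impose
\begin{equation}
\label{eq:lift}
\begin{gathered}
0\le x_u=X_{uu}\le 1\quad(u\in V),\qquad X\ge0,\qquad X_{uv}=0\quad(\{u,v\}\in E),\\
\sum_{v\in V}x_v\le k,\qquad \sum_{v\in V}X_{uv}\le k\,x_u\quad(u\in V).
\end{gathered}
\end{equation}
Here $X\ge 0$ is meant entrywise.

\subsubsection*{Step 2 (Aggregation)}
Let $\mathcal H$ be a family of maps $h:V\to[L]$ such that, for a uniformly chosen $h$, the values at any four distinct vertices are independent and uniform. Polynomials of degree at most $3$ over a field of characteristic two give such a family with $|\mathcal H|\le(2\max\{n,L\})^4$. For each $h\in\mathcal H$ and each $T\subseteq[L]$ with $|T|\le k$, introduce a variable $y^h_T\ge0$. It indicates that $h$ maps the stable set onto $T$. For every $h\in\mathcal H$, impose
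\begin{subequations}
\begin{align}
\sum_T y^h_T&=1, \label{eq:h1}\\
x_v&\le\sum_{T\ni h(v)}y^h_T, && v\in V,\label{eq:h2}\\
\sum_{T\supseteq\{a,a'\}}y^h_T&\le\sum_{u\in h^{-1}(a)}\ \sum_{v\in h^{-1}(a')}X_{uv}, && a,a'\in[L],\ a\ne a'.\label{eq:h3}
\end{align}
\end{subequations}

\subsubsection*{Step 3 (Projection)}
Let $\HASH(G,k,L)$ be the projection of this system onto the $x$-space.

\medskip
If $I$ is stable and $|I|\le k$, then $x=\chi^I$, $X=xx^\top$ and $y^h_{h(I)}=1$ define a feasible point. Now let $U\ge\max\{\alpha(G),k\}$. Every stable set $I$ has a random subset of size at most $k$ that contains each vertex of $I$ with probability exactly $k/U$. Hence $(U/k)\HASH(G,k,L)$ is a relaxation.

The strength of this relaxation depends on a Ramsey-type parameter. Let $D_k(G)$ be the least integer $D\ge1$ such that every induced subgraph with no stable set of size $k$ is $D$-degenerate.

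\begin{theorem}
\label{th:hash}
Let $D_k(G)\le D\le n$ and $U\ge\max\{\alpha(G),k\}$, and let $L$ be the least power of two with $L\ge4kD(D+1)$. Then $(U/k)\HASH(G,k,L)$ is a linear relaxation of size $n^{O(1)}(7D)^{2k}$ with gap at most $3U/k$.
\end{theorem}

\begin{proof}
We have $L\le16kD^2$, so there are at most $(eL/k)^k\le(7D)^{2k}$ sets $T$. Both $L$ and $|\mathcal H|$ are polynomial in $n$, which gives the size.

Let $(x,X,y)$ be feasible and let $w\ge0$ with $\alpha_w(G)=1$. We must show that $w^\top x\le3$. Put $W=\{v:w_v>1/k\}$. By~\eqref{eq:lift}, the vertices outside $W$ contribute at most $1$. The graph $G[W]$ has no stable set of size $k$, so it is $D$-degenerate. Coloring it shows that $\sum_{v\in W}w_v\le D+1$.

Choose $h\in\mathcal H$ uniformly, then choose $T$ with probability $y^h_T$, and set $S=\{v\in W:h(v)\in T\}$. By~\eqref{eq:h2}, $\Pr[v\in S]\ge x_v$ for $v\in W$. For an edge $\{u,v\}$ of $G[W]$, inequality~\eqref{eq:h3} gives
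\begin{equation}
\label{eq:collision}
\Pr[u,v\in S]\le\Pr[h(u)=h(v)]+\sum_{u',v'\in V}X_{u'v'}\Pr[h(u')=h(u)\ne h(v)=h(v')].
\end{equation}
The term $(u',v')=(u,v)$ vanishes because $X_{uv}=0$. The terms with $u'=v$, $v'=u$ or $u'=v'$ have probability zero. The remaining terms with $u'=u$ or $v'=v$ have probability at most $1/L$, and their coefficients sum to at most $2k$. In all other terms the four vertices are distinct. These have probability at most $1/L^2$, and their coefficients sum to at most $k^2$. Thus
\[
\Pr[u,v\in S]\le\frac{1+2k}{L}+\frac{k^2}{L^2}\le\frac{4k}{L}\le\frac1{D(D+1)}.
\]
Order $W$ so that each vertex has at most $D$ earlier neighbors, and delete from $S$ every vertex that has an earlier neighbor in $S$. The result is stable, and it contains $v\in W$ with probability at least $x_v-1/(D+1)$. Its expected weight is at most $1$, so $\sum_{v\in W}w_vx_v\le2$.
\end{proof}

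\begin{corollary}
\label{cor:upper}
Under~\eqref{eq:range}, w.h.p.\ the following holds for all $1\le g\le3t$. The graph $G(n,p)$ has a linear relaxation with gap at most $g$ and size $n^{O(1)}\exp(O(\ell^2/(pg^2)))$.
\end{corollary}

\begin{proof}
If $g<3$, use one variable for each stable set. By Lemma~\ref{lem:random}(c) there are at most $(en/\bar\alpha)^{\bar\alpha}=\exp(O(\ell^2/p))$ of them. If $g\ge3$, take $U=\bar\alpha$ and $k=\lceil3\bar\alpha/g\rceil\le\bar\alpha$. Then $k=O(\ell/(pg))$ and $pk\ge\log\ell$. Parts (a) and (b) of Lemma~\ref{lem:random} give
\begin{equation}
\label{eq:Dk}
D_k(G)\le C\ell\,e^{2\beta k}=e^{O(pk)},
\end{equation}
and Theorem~\ref{th:hash} applies.
\end{proof}

\begin{remark}
\label{rmk:quadratic}
For constant $p$, gap $O(\sqrt{\log n})$ is reached w.h.p.\ with $O(n^2)$ inequalities, the constants now depending on $p$. Let $L$ be prime instead. Identify the vertices with distinct polynomials of degree at most $\log_2n$ over $\mathbb F_L$, and let $\mathcal H$ consist of the $L$ evaluation maps. Two vertices collide with probability at most $(\log_2n)/L$, so the right-hand side of~\eqref{eq:collision} is at most $(1+k^2)(\log_2n)/L$. The proof therefore works with $L=O(k^2D^2\log n)$. Take $k=\lceil\varepsilon\sqrt{\log n}\,\rceil$ with $\varepsilon>0$ small. Then~\eqref{eq:Dk} gives $(L+1)^{k+1}\le n$, and the system has $O(n^2)$ inequalities.
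\end{remark}

\subsection{Relaxation $\RANK(G)$}

For sparse random graphs we analyze the much simpler polytope
\[
\RANK(G)=\Big\{x\in[0,1]^V:\ \sum_{v\in V}x_v\le\bar\alpha\Big\}.
\]
By Lemma~\ref{lem:random}(c) it is w.h.p.\ a relaxation. Its extreme points are the incidence vectors of the sets with at most $\bar\alpha$ vertices. By Lemma~\ref{lem:random}(a) these sets induce $O(\ell)$-degenerate graphs, so the gap is $O(\ell)$. To gain the missing factor $\log\ell$ we need two more properties. The second will control the edges that lie in many triangles.

\begin{lemma}
\label{lem:sparse}
If~\eqref{eq:range} holds and $p\le\ell^{-1/2}$, then w.h.p.\ $G(n,p)$ has the following properties.
\begin{enumerate}
\item[(a)] Every set of $s\le\ell^{0.96}/p$ vertices spans at most $100ts$ edges.
\item[(b)] Let $W\subseteq V$ with $|W|=s\le\bar\alpha$. Let $\mathcal F$ be a family of subsets of $W$, each of size at most $\ell^{1.05}$, whose sizes sum to at most $10s\ell^{1/4}$. Then at most $20ts$ edges lie inside members of $\mathcal F$.
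\end{enumerate}
\end{lemma}

\begin{proof}
(a) A given set fails with probability at most $(eps/(200t))^{100ts}$. In the stated range, $\log(200t/(eps))\ge0.03\log\ell+\omega(s)$. So this probability is at most $(en/s)^{-2s}$, and~\eqref{eq:union} applies.

(b) List the nonempty members of $\mathcal F$ one after another, marking the first vertex of each. This shows that there are at most $n^s(2s+1)^{10s\ell^{1/4}}$ choices of $(W,\mathcal F)$. Since $\ell\le p^{-2}$, we have $n=\ell^{\,t}/p\le p^{-2t-1}$ and $2s+1\le p^{-4}$. Hence there are at most $p^{-4ts}$ choices. At most $5s\ell^{1.3}$ pairs of vertices lie inside members of $\mathcal F$. They include $20ts$ or more edges with probability at most
\[
\Big(\frac{5e\,\ell^{1.3}p}{20t}\Big)^{20ts}\le(p\,\ell^{0.35})^{20ts}\le p^{6ts}.
\]
Finally $\sum_{s\ge1}p^{2ts}=o(1)$, because $p\le\ell^{-1/2}$ forces $p\to0$.
\end{proof}

The random selection in the next proof adapts the process that Martinsson~\cite{Ma} used for triangle-free degenerate graphs. Our graphs may contain large cliques, so we also have to bound the probability of selecting a pair.

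\begin{theorem}
\label{th:rank}
If~\eqref{eq:range} holds and $p\le\ell^{-1/2}$, then w.h.p.\ $\RANK(G(n,p))$ is a relaxation with gap $O(t)$.
\end{theorem}

\begin{proof}
Let $|W|\le\bar\alpha$ and $w\ge0$. We show that $\sum_{v\in W}w_v=O(t)\,\alpha_w(G)$. Every subgraph of $G[W]$ has average degree at most $D=C\ell$. Hence the set $W_0$ of vertices with degree above $\ell^{1.05}$ in $G[W]$ has at most $\ell^{0.96}/p$ elements. By Lemma~\ref{lem:sparse}(a), $G[W_0]$ can be colored with $O(t)$ colors. It remains to find a random stable set of $H=G[W\setminus W_0]$ that contains each vertex with probability $\Omega(1/t)$.

Call an edge of $H$ \emph{heavy} if its ends have at least $\ell^{0.8}$ common neighbors in $H$, and \emph{light} otherwise. Consider any set $W'$ of $s$ vertices of $H$. Sample each vertex of $H$ with probability $\ell^{-0.8}$, and let $\mathcal F$ consist of the neighborhoods in $W'$ of the sampled vertices. Their sizes sum to at most $s\ell^{1/4}$ in expectation. Each heavy edge within $W'$ lies inside a member of $\mathcal F$ with probability at least $1-1/e$. Since $1-1/e-1/10>1/2$, some outcome has total size at most $10s\ell^{1/4}$ and covers half of these heavy edges. By Lemma~\ref{lem:sparse}(b), $W'$ spans at most $40ts$ heavy edges. So the heavy edges can be oriented with all out-degrees at most $80t$.

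Order the vertices of $H$ so that each has at most $D$ earlier neighbors. Let $\Gamma^-(v)$ be the set of earlier vertices joined to $v$ by a light edge. Put $\kappa=\ell^{-0.95}$ and $\xi=\varepsilon/t$, where $\varepsilon>0$ is a small constant. We build a random set $S$ by visiting the vertices in order. At $v$ define
\[
Q_v=\xi\prod_{u\in\Gamma^-(v)}\eta_u,\qquad \pi_v=Q_v\,\ind[Q_v\le\kappa].
\]
Put $v$ in $S$ with probability $\pi_v$, and set $\eta_v=\ind[v\notin S]/(1-\pi_v)$. Given the past, $\eta_v$ has mean $1$, and both $\eta_v$ and the mean of $\eta_v^2$ are at most $1/(1-\kappa)\le e^{2\kappa}$. The set $S$ contains no light edge, and $\Pr[v\in S]\le\E Q_v=\xi$.

For a lower bound, write $\Pr[v\in S]=\xi\Pr_v[Q_v\le\kappa]$, where the measure $\Pr_v$ has density $Q_v/\xi$. This measure describes the same process, except that the vertices of $\Gamma^-(v)$ are never selected. Let $u\in\Gamma^-(v)$. As $\{u,v\}$ is light, fewer than $\ell^{0.8}$ factors of $Q_u$ come from $\Gamma^-(v)$. Their product is at most $\exp(2\kappa\ell^{0.8})\le2$. The other factors still have conditional mean $1$, so $\pi_u$ has mean at most $2\xi$ under $\Pr_v$. By Markov's inequality, $\sum_{u\in\Gamma^-(v)}\pi_u\le4D\xi$ with $\Pr_v$-probability at least $1/2$. In that event $Q_v\le\xi e^{8D\xi}=\xi\,\ell^{8C\varepsilon}\le\kappa$ for small $\varepsilon$. Therefore $\Pr[v\in S]\ge\xi/2$.

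Now let $\{u,v\}$ be heavy, with $u$ earlier than $v$. Let $c_{uv}$ be the number of vertices joined to both by light edges. Since $\pi_v\le\kappa$, we have $\Pr[u,v\in S]\le\xi\kappa$. We also have $\Pr[u,v\in S]\le\E[\ind[u\in S]\,Q_v]$, and we evaluate this by taking conditional expectations in reverse order. As $u\notin\Gamma^-(v)$, the step at $u$ replaces $\ind[u\in S]$ by $\pi_u\le Q_u$. At most $c_{uv}$ of the remaining factors $\eta$ are then squared. Hence $\Pr[u,v\in S]\le\xi^2e^{2\kappa c_{uv}}$. Using this bound if $\kappa c_{uv}\le1$, and the first bound otherwise, we obtain
\[
\Pr[u,v\in S]\le e^2\xi^2+\xi\kappa^2c_{uv}.
\]
For any vertex $v$, the sum of $c_{uv}$ over its heavy edges is at most $\ell^{1.05}\ell^{0.8}$. Indeed, $v$ has at most $\ell^{1.05}$ light edges, and each lies in fewer than $\ell^{0.8}$ triangles. Delete from $S$ every vertex that has a heavy out-neighbor in $S$. The result is stable, and for small $\varepsilon$ it contains each vertex with probability at least
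\[
\xi\big(1/2-80e^2\varepsilon-\ell^{-0.05}\big)\ge\xi/4.\qedhere
\]
\end{proof}

\section{Lower bounds for SDP relaxations}
\label{sec:lower}

Let $V_1,\dots,V_m$ be disjoint sets of size $q$. For $J\subseteq[m]$, give $\Omega_J=\prod_{j\in J}V_j$ the uniform measure, and write $\Omega=\Omega_{[m]}$. A function on $\Omega_J$ has \emph{degree at most $d$} if it is a sum of functions that depend on at most $d$ coordinates each. For a scalar or matrix-valued function $R$, let $R^{\le d}$ be its orthogonal projection onto these functions. Put $R^{>d}=R-R^{\le d}$ and $\|R\|_a=(\E|R|^a)^{1/a}$. A \emph{$\rho$-random} subset of $[m]$ contains each element independently with probability $\rho$.

A theorem of Bourgain~\cite{Bo} (see also~\cite[Section~10.4]{OD}) states that
\begin{equation}
\label{eq:bourgain}
\|R^{\le d}\|_8\le C^d\,\|R\|_8
\end{equation}
for real-valued $R$, with an absolute constant $C\ge 1$ that depends on neither $q$ nor $J$. It extends to matrix-valued $R$ of any dimensions with the same constant. To see this, apply it to the inner product of $R$ with a standard Gaussian matrix and average the eighth powers.

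\subsection{Random restrictions of PSD-valued functions}

We show that a PSD-valued function becomes close to a square of low degree when most coordinates are averaged out. The square root is built one coordinate at a time, and the following inequality controls a single step.

\begin{lemma}
\label{lem:one}
Let $B$ be a random PSD matrix with finitely many values. Put $\bar B=\E B$ and $Z=\bar B-(\E B^{1/2})^2$. Let $0<\tau\le1\le\lambda$ and $0\le\rho\le\tau/\lambda^2$. Then
\[
(1-\rho)\tr\bar B^{1+\tau}+\rho\,\tr\big(\bar B+(\lambda-1)Z\big)^{1+\tau}\le\E\tr B^{1+\tau}.
\]
\end{lemma}

\begin{proof}
We have $Z=\E(B^{1/2}-\E B^{1/2})^2$. So $0\preceq Z\preceq\bar B$ and $Z\preceq\E(B^{1/2}-\bar B^{1/2})^2$. The map $A\mapsto A^\tau$ is operator monotone, and therefore
\begin{equation}
\label{eq:up}
\begin{aligned}
\tr\big(\bar B+(\lambda-1)Z\big)^{1+\tau}-\tr\bar B^{1+\tau}
&=(1+\tau)\int_0^{\lambda-1}\tr\big[(\bar B+uZ)^\tau Z\big]\,du\\
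&\le(\lambda^{1+\tau}-1)\tr(\bar B^\tau Z)\le\lambda^2\tr(\bar B^\tau Z).
\end{aligned}
\end{equation}
Next, for real $a,b\ge0$,
\[
\tau\,b^\tau(\sqrt a-\sqrt b)^2\le a^{1+\tau}-b^{1+\tau}-(1+\tau)b^\tau(a-b).
\]
This is clear for $b=0$. By homogeneity we may otherwise take $b=1$. It then reads $(1+2\tau)a\le a^{1+\tau}+2\tau\sqrt a$, which is the weighted inequality of arithmetic and geometric means.

Take orthonormal eigenbases of $B$ and $\bar B$. Apply the scalar inequality to each eigenvalue $a$ of $B$ and each eigenvalue $b$ of $\bar B$, multiply by the squared inner product of the two eigenvectors, and sum. This gives
\[
\tau\tr\big[\bar B^\tau(B^{1/2}-\bar B^{1/2})^2\big]\le\tr B^{1+\tau}-\tr\bar B^{1+\tau}-(1+\tau)\tr\big[\bar B^\tau(B-\bar B)\big].
\]
Taking expectations, $\tau\tr(\bar B^\tau Z)\le\E\tr B^{1+\tau}-\tr\bar B^{1+\tau}$. Together with~\eqref{eq:up} and $\rho\lambda^2\le\tau$, this proves the lemma.
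\end{proof}

\begin{lemma}
\label{lem:restrict}
Let $A:\Omega\to\mathcal S^+_r$, let $d\in[m]$ and $\lambda\ge4$, and let $J\subseteq[m]$ be $\rho$-random, where
\begin{equation}
\label{eq:rho}
\rho\,\lambda^2\log_2(emq/d)\le1.
\end{equation}
Then there are matrix-valued functions $R_J$ on $\Omega_J$ such that $R_J(z)^\top R_J(z)=\E[A(b)\mid b_J=z]$ for all $J$ and $z$, and
\[
\E_J\|R_J^{>d}\|_2^2\le r\,(2/\lambda)^d\max_b\tr A(b).
\]
\end{lemma}

\begin{proof}
Put $\tau=1/\log_2(emq/d)\le1$. Identify each $V_j$ with $[q]$. Fix an orthonormal basis $\varphi_0=1,\varphi_1,\dots,\varphi_{q-1}$ of the real functions on $[q]$, and let
\[
\psi=(1,\lambda^{-1/2}\varphi_1,\dots,\lambda^{-1/2}\varphi_{q-1})^\top,\qquad J_i=J\cap[i],\qquad \Phi_i(z)=\Id_r\otimes\bigotimes_{j\in J_i}\psi(z_j).
\]
For $i=0,\dots,m$ we construct a PSD matrix $Y_i$, depending only on $J_i$ and $b_{i+1},\dots,b_m$, such that
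\begin{equation}
\label{eq:invariant}
\Phi_i(z)^\top Y_i\,\Phi_i(z)=\E[A(b)\mid b_{J_i}=z,\ b_{i+1},\dots,b_m]\qquad\text{for all } z\in\Omega_{J_i}.
\end{equation}

Start with $Y_0=A$. At step $i$, fix $J_{i-1}$ and $b_{i+1},\dots,b_m$, and write $B(b_i)$ for $Y_{i-1}$. Define $\bar B$ and $Z$ as in Lemma~\ref{lem:one}. If $i\notin J$, set $Y_i=\bar B$. If $i\in J$, expand $B(b_i)^{1/2}=\sum_{\sigma=0}^{q-1}\varphi_\sigma(b_i)F_\sigma$ with symmetric matrices $F_\sigma$, and set
\[
F=\big[\,F_0\ \ \sqrt\lambda F_1\ \ \cdots\ \ \sqrt\lambda F_{q-1}\,\big],\qquad Y_i=F^\top F .
\]
Order the columns of $F$ so that $\sigma$ is the last tensor index. Then $F\,(\Id\otimes\psi(b_i))=B(b_i)^{1/2}$, so~\eqref{eq:invariant} is preserved in both cases.

In the second case $Y_i$ has the same nonzero eigenvalues as
\[
FF^\top=F_0^2+\lambda\sum_{\sigma\ge1}F_\sigma^2=\bar B+(\lambda-1)Z .
\]
By Lemma~\ref{lem:one}, $\E\tr Y_i^{1+\tau}$ does not increase with $i$. So, by Jensen's inequality, $Y=Y_m$ satisfies
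\begin{equation}
\label{eq:potential}
\E_J\,(\tr Y^{1+\tau})^{1/(1+\tau)}\le(\E_b\tr A(b)^{1+\tau})^{1/(1+\tau)}\le\max_b\tr A(b).
\end{equation}

Let $R_J=Y^{1/2}\Phi_m$. The rows of $Y$ are indexed by $[r]\times\{0,\dots,q-1\}^J$. Let $\Pi_j$ be the coordinate projection onto the indices whose second component has exactly $j$ nonzero entries. By orthonormality, $\|R_J^{>d}\|_2^2=\sum_{j>d}\lambda^{-j}\tr(\Pi_jY)$. For $j>d$, the rank of $\Pi_j$ is at most $r\binom mjq^j\le r\,2^{j/\tau}$. H\"older's inequality for Schatten norms gives
\[
\tr(\Pi_jY)\le(r\,2^{j/\tau})^{\tau/(1+\tau)}(\tr Y^{1+\tau})^{1/(1+\tau)}\le r\,2^j(\tr Y^{1+\tau})^{1/(1+\tau)}.
\]
The claim follows from~\eqref{eq:potential}, since $\sum_{j>d}(2/\lambda)^j\le(2/\lambda)^d$.
\end{proof}

\subsection{A criterion for large size}

Now let $V_1,\dots,V_m$ be disjoint sets of $q$ vertices of a graph $G$. We regard an element of $\Omega_J$ as a set of vertices, one from each $V_j$ with $j\in J$. The next theorem applies when most such sets have small stability number, while those with large stability number are well spread as seen by functions of low degree.

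\begin{theorem}
\label{th:criterion}
There is an absolute constant $C_1\ge1$ with the following property. Let $d\in[m]$, $\lambda\ge4$ and $\rho$ satisfy~\eqref{eq:rho}. Let $a,g,\Lambda\ge1$ and $\delta\ge0$, and assume the following.
\begin{enumerate}
\item[(i)] A uniform $b\in\Omega$ has $\alpha(G[b])>a$ with probability at most $\delta$.
\item[(ii)] With probability at least $1/2$, a $\rho$-random $J$ admits a probability measure $\nu$ on $\Omega_J$ such that $\alpha(G[z])\ge ga+1$ on the support of $\nu$, and $\E_\nu|f|\le\Lambda\|f\|_2$ for every real function $f$ of degree at most $2d$.
\end{enumerate}
If $G$ has an SDP relaxation of size $r$ with gap at most $g$, then $s=1+n+(r+1)^2$ satisfies
\[
s^4\,\Lambda\,\big(C_1^d\lambda^{-d/6}+\sqrt\delta\,\big)\ge1 .
\]
\end{theorem}

\begin{proof}
Call $b\in\Omega$ \emph{good} if $\alpha(G[b])\le a$. For good $b$, the inequality $\sum_{v\in b}x_v\le ga$ is valid for the relaxation. Lemma~\ref{lem:factor} gives PSD matrices of order $r+1$ with $\langle A_b,B_I\rangle=ga-|I\cap b|$ for all good $b$ and all stable sets $I$. Put $A_b=0$ for the other $b$. Note that $ga\le n$ by (ii).

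We first normalize the factors, using a maximum volume argument as in~\cite{Ro}. Among the vectors $(1,\chi^I,B_I)$, choose a basis of their span of maximum volume. Let it be indexed by $I_1,\dots,I_N$, where $N\le s$. By Cramer's rule, each vector $(1,\chi^I,B_I)$ is a combination of the basis with coefficients in $[-1,1]$. In particular, the range of each $B_I$ lies in the range of $M=\sum_iB_{I_i}$. Replace $A_b$ by $M^{1/2}A_bM^{1/2}$ and $B_I$ by $M^{-1/2}B_IM^{-1/2}$, with the inverse taken on the range of $M$. This preserves the inner products and the linear relations, and now
\[
B_{I_i}\preceq\Id,\qquad \tr A_b\le Nga\le s^2 .
\]

Apply Lemma~\ref{lem:restrict} to $b\mapsto A_b$. By Markov's inequality, some $J$ admits a measure $\nu$ as in (ii) and also satisfies $\|R^{>d}\|_2^2\le3s^3(2/\lambda)^d$, where $R=R_J$. For every stable set $I$ define
\[
f_I(z)=\big\langle R^{\le d}(z)^\top R^{\le d}(z),B_I\big\rangle-\E\big[\,ga-|I\cap b|\ \big|\ b_J=z\big],\qquad z\in\Omega_J .
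\]
This function has degree at most $2d$, and it depends linearly on $(1,\chi^I,B_I)$. Each $z$ in the support of $\nu$ contains a stable set $I$ with $|I|\ge ga+1$. The first term of $f_I(z)$ is nonnegative, so for this $I$ we have $1\le f_I(z)\le\sum_i|f_{I_i}(z)|$. Averaging over $\nu$,
\begin{equation}
\label{eq:planted}
1\le s\,\Lambda\max_i\|f_{I_i}\|_2 .
\end{equation}

On the other hand, $\langle R(z)^\top R(z),B_I\rangle=\E[(ga-|I\cap b|)\,\ind[b\text{ good}]\mid b_J=z]$. As $B_{I_i}\preceq\Id$, it follows that
\[
|f_{I_i}(z)|\le|R^{>d}(z)|\,\big(|R(z)|+|R^{\le d}(z)|\big)+n\Pr[b\text{ not good}\mid b_J=z].
\]
We have $|R(z)|\le s$ for all $z$. By~\eqref{eq:bourgain}, $\|R^{\le d}\|_8\le C^ds$ and $\|R^{>d}\|_8\le2C^ds$. H\"older's inequality gives $\|R^{>d}\|_4\le\|R^{>d}\|_2^{1/3}\|R^{>d}\|_8^{2/3}$. Hence
\[
\|f_{I_i}\|_2\le2C^ds\,\|R^{>d}\|_4+n\sqrt\delta\le s^3\big(C_1^d\lambda^{-d/6}+\sqrt\delta\,\big)
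\]
for an absolute constant $C_1$. Substituting this into~\eqref{eq:planted} completes the proof.
\end{proof}

\subsection{Application to random graphs}

\begin{theorem}
\label{th:lower}
Under~\eqref{eq:range}, w.h.p.\ the following holds for all $1\le g\le ct$. Every SDP relaxation for $G(n,p)$ with gap at most $g$ has size at least $\exp\big(c(\log n+\ell^2/(pg^2))\big)$.
\end{theorem}

\begin{proof}
Let $d$ be any integer such that $y=\beta d$ satisfies
\begin{equation}
\label{eq:drange}
4\log\ell\le y\le\ell/2000 .
\end{equation}
Set
\[
m=d\lceil e^{40y}\rceil,\qquad q=\lfloor n/m\rfloor,\qquad K=\frac{\ell}{8\beta},\qquad \rho=\frac Km,\qquad \lambda=e^{18y},\qquad a=100d .
\]
Fix disjoint sets $V_1,\dots,V_m$ of size $q$ before drawing $G$. Since $m\le e^{42y}/p$, we have $q\ge e^{\ell/2}$. We also have $d\le K\le\ell d/8$. Thus $\rho\le\ell e^{-40y}$. Together with $emq/d\le en\beta/y\le e^\ell$, this gives~\eqref{eq:rho}. We verify the two assumptions of Theorem~\ref{th:criterion}, for all $1\le g\le\ell/(2000y)$ at once.

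\smallskip
\noindent\emph{Assumption (i).} For a fixed $b$, the probability over $G$ that $\alpha(G[b])\ge a$ is at most
\[
\Big(\frac{em}{a}\,e^{-\beta(a-1)/2}\Big)^a\le(e^{40y}e^{-49y})^a=e^{-900yd}.
\]
By Markov's inequality, (i) holds with $\delta=e^{-6yd}$ except with probability $e^{-d}$.

\smallskip
\noindent\emph{Assumption (ii).} Fix $J$ with $K/2\le|J|\le2K$. It has at most $(eK/d)^{2d}\le\ell^{2d}$ subsets of size at most $2d$. For $J'\subseteq J$ define functions on $\Omega_J$ by
\[
\phi^{J'}(z)=e^{\beta\binom{|J'|}2}\,\ind[z_{J'}\text{ is stable}],\qquad \phi=\sum_{J':\,|J\setminus J'|\le d}\phi^{J'} .
\]
We shall take $\nu$ to have density $\phi/\E\phi$. On its support, $\alpha(G[z])\ge K/2-d\ge ga+1$, because $K\ge250gd$.

We first bound $\E\phi$ from below. Visit the sets $V_j$, $j\in J$, in order, and grow a stable set $S$. At $V_j$, put $\mu=qe^{-\beta|S|}\ge qe^{-2\beta K}\ge e^{\ell/4}$. If at least $(1-1/\ell)\mu$ vertices of $V_j$ have no neighbor in $S$, add one of them to $S$ uniformly at random. Otherwise skip $j$.

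The edges between $V_j$ and $S$ have not been examined earlier. Given the history, the number of available vertices is therefore binomial with mean $\mu$. By Chebyshev's inequality, $j$ is skipped with conditional probability at most $\ell^2e^{-\ell/4}$. So $d$ or more indices are skipped with probability at most $\ell^{2d}(\ell^2e^{-\ell/4})^d\le e^{-d}$. Except with probability $2e^{-d}$ over $G$, the procedure thus skips at most $d$ indices with probability at least $1/2$.

For fixed $G$, the procedure outputs a given stable $z'\in\Omega_{J'}$ with probability at most $(1-1/\ell)^{-2K}q^{-|J'|}e^{\beta\binom{|J'|}2}$. Summing over $J'$ and $z'$ gives
\begin{equation}
\label{eq:mass}
\E\phi\ge\tfrac12(1-1/\ell)^{2K}\ge e^{-2d}.
\end{equation}

Next we bound the marginals. For $T\subseteq J$ with $|T|\le2d$, write $\phi_T=\E[\phi\mid z_T]$, and define $\phi^{J'}_T$ in the same way. Let $z,z'$ be uniform, equal on $T$, and independent elsewhere. Let $o$ be the number of coordinates in $J'$ on which they agree, and let $o'$ be the number of these that lie outside $T$. Then $\binom o2\le2d^2+2Ko'$, and so
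\[
\E_G\|\phi^{J'}_T\|_2^2=\E\,e^{\beta\binom o2}\le e^{2yd}\,\big(1+e^{2\beta K}/q\big)^{2K}\le e^{2yd}\exp(2Ke^{-\ell/4})\le e^{2yd+d}.
\]
There are at most $\ell^{2d}$ choices for each of $J'$ and $T$. By the inequalities of Cauchy--Schwarz and Markov, except with probability $e^{-d}$,
\begin{equation}
\label{eq:marginals}
\sum_{|T|\le2d}\|\phi_T\|_2^2\le\ell^{6d}e^{2yd+2d}.
\end{equation}

A function $f$ of degree at most $2d$ is an orthogonal sum $\sum_{|T|\le2d}f_T$, where $f_T$ depends only on $z_T$. If~\eqref{eq:mass} and~\eqref{eq:marginals} hold, then
\[
\E_\nu|f|\le\frac1{\E\phi}\sum_{|T|\le2d}\E\big[\phi_T|f_T|\big]\le\Lambda\|f\|_2,\qquad \Lambda=(e^3\ell^3e^y)^d .
\]
For each $J$ of the stated size, this fails with probability at most $3e^{-d}$ over $G$. Hence, except with probability $12e^{-d}$ over $G$, the sets $J$ of that size for which it fails have total $\rho$-measure at most $1/4$. By Chebyshev's inequality, a $\rho$-random $J$ has the stated size with probability at least $1-4/K\ge3/4$. This proves (ii).

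\smallskip
\noindent\emph{The size bound.} The exceptional probability is at most $13e^{-d}$. Its sum over all $d$ satisfying~\eqref{eq:drange} is $o(1)$, since $(\log\ell)/\beta\to\infty$. So w.h.p.\ both assumptions hold for all these $d$.

Given $1\le g\le ct$, take $d=\lfloor\ell/(2000\beta g)\rfloor$. For small $c$ it satisfies~\eqref{eq:drange}. Theorem~\ref{th:criterion} and $e^y\ge\ell^4$ give
\[
1\le s^4\big(2C_1e^3\ell^3e^{-2y}\big)^d\le s^4e^{-\beta d^2}.
\]
Here $\beta d^2=\Omega(\ell^2/(pg^2))$. Since $r^2\ge n$, we have both $s\le6r^2$ and $\log r\ge\frac12\log n$. The theorem follows.
\end{proof}

\section{Comparison among relaxations}
\label{sec:compare}

We can now compare the two LPs of Section~\ref{sec:upper} with all SDP relaxations. Put
\[
\gamma=\min\big\{\sqrt{\ell/p},\ \ell/\log\ell\big\}.
\]
By Lemma~\ref{lem:random}(c), w.h.p.\ this has the order of~\eqref{eq:best}.

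\begin{theorem}
\label{th:main}
For every $p_0<1$ there are positive constants $c,C,C_0$ with the following property. If $C_0/n\le p\le p_0$ and $\ell=\log(np)$, then w.h.p.\ $G(n,p)$ satisfies the three statements below.
\begin{enumerate}
\item[(a)] For all $1\le g\le c\,\ell/\log\ell$, the least size of a relaxation with gap at most $g$ is
\[
\exp\Big(\Theta\Big(\log n+\frac{\ell^2}{pg^2}\Big)\Big),
\]
both among linear relaxations and among SDP relaxations.
\item[(b)] Some linear relaxation of size at most $n^C$ has gap at most $C\gamma$.
\item[(c)] For all $A\ge1$, every SDP relaxation of size at most $n^A$ has gap at least $c\gamma/\sqrt A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) combines Corollary~\ref{cor:upper} and Theorem~\ref{th:lower}.

(b) If $\sqrt{\ell/p}\le t$, apply Corollary~\ref{cor:upper} with $g=3\sqrt{\ell/p}$. The size is $n^{O(1)}e^{O(\ell)}=n^{O(1)}$. Otherwise $p<(\log\ell)^2/\ell\le\ell^{-1/2}$, and Theorem~\ref{th:rank} applies.

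(c) By Theorem~\ref{th:lower}, the gap $g$ satisfies either $g=\Omega(t)$ or $g=\Omega(\ell/\sqrt{Ap\log n})$. If $p\le1/\log n$, the second bound is $\Omega(\ell/\sqrt A)$. Otherwise $\ell\ge\frac12\log n$, and it is $\Omega(\sqrt{\ell/(Ap)})$.
\end{proof}

The LPs in part (b) involve no stability numbers. They use only $\bar\alpha$ and the bound~\eqref{eq:Dk}, so they can be written down from $G$ and $p$ in polynomial time. They are valid whenever $\alpha(G)\le\bar\alpha$.

Finally, we show that lifting the known formulations does not reach the optimal gap on $G(n,1/2)$. Consider the polytope
\[
P(G)=\NOD(G,\alpha)\cap\QSTAB(G)\cap\Big\{x:\sum_{v\in V}x_v\le\alpha(G)\Big\}.
\]
By monotonicity, every relaxation proposed in~\cite{BRS} contains $N_+(P(G))$.

\begin{theorem}
\label{th:nplus}
For every fixed $j\ge1$ and $G=G(n,1/2)$, w.h.p.\ $N_+^j(P(G))$ has gap $\Omega_j(\log n/\log\log n)$.
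\end{theorem}

\begin{proof}
Let $H$ be the subgraph induced by the first $m=\lfloor(\log n)^2/25\rfloor$ vertices. W.h.p.\ $\alpha(H)=O(\log\log n)$, and $\theta(H)\le0.6\log n$ by~\cite{Ju}. W.h.p.\ all degrees of $G$ are at least $n/3$. Lemma~\ref{lem:random}(b) then gives $\alpha(G[\Gamma(v)])\ge0.7\log n\ge\theta(H)$ for every $v\in V$.

Let $x\in N_+^2(\FRAC(H))$, extended by zeros to $V$. It satisfies all clique inequalities and $\sum_vx_v\le\theta(H)\le\alpha(G)$. It therefore also satisfies the nodal inequalities of the vertices outside $H$. For a vertex $v$ of $H$, the definition of $N_+(\cdot)$ gives $x=x_vx'+(1-x_v)x''$ with $x',x''\in N_+(\FRAC(H))$ and $x'_v=1$. Then $x'$ vanishes on $\Gamma(v)$, so $\sum_{u\in\Gamma(v)}x_u\le(1-x_v)\theta(H)$. Thus $x\in P(G)$.

By monotonicity, $N_+^j(P(G))$ contains $N_+^{j+2}(\FRAC(H))$, extended by zeros. Give weight $1$ to the vertices of $H$ and weight $0$ to the others. By~\cite{FK}, the relaxation has value $\Omega_j(\sqrt m)=\Omega_j(\log n)$, while the optimum is $\alpha(H)$.
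\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For $G(n,p)$ in the range~\eqref{eq:range}, we have found the order of the best gap of a polynomial-size relaxation of the SSP. We have also found the order of the logarithm of the size needed for each gap up to $c\,\ell/\log\ell$. At this level of precision, and with the gap taken over all nonnegative weights, neither semidefinite constraints nor coefficients that are hard to compute improve on explicit LPs. On $G(n,1/2)$, constraints on aggregated lifted variables reach a gap that no fixed number of rounds of $N_+(\cdot)$ on the clique and nodal formulations can reach.

The results are asymptotic and the constants are large, so they do not predict the behavior of these relaxations at the sizes tested in~\cite{BRS}. Separating aggregated constraints in a cutting-plane scheme would be a natural experiment. On the theoretical side, the leading constants in~\eqref{eq:tradeoff} and~\eqref{eq:best} remain open, and they may differ between LPs and SDPs. We have not treated $p\to1$. For sparse graphs, we have located the drop to linear size only up to a constant factor in the gap.

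\begin{thebibliography}{99}

\bibitem{AYZ} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{J. ACM} 42, 1995.

\bibitem{BRS} F.~Battista, F.~Rossi and S.~Smriglio. Application of the Lov\'asz--Schrijver operator to compact stable set integer programs. arXiv:2407.19290, 2024.

\bibitem{BFPS} A.~Bazzi, S.~Fiorini, S.~Pokutta and O.~Svensson. No small linear program approximates vertex cover within a factor $2-\varepsilon$. \emph{Math. Oper. Res.} 44, 2019.

\bibitem{Bo} J.~Bourgain. Walsh subspaces of $L^p$-product spaces. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1979--1980.

\bibitem{BFP} G.~Braun, S.~Fiorini and S.~Pokutta. Average case polyhedral complexity of the maximum stable set problem. \emph{Math. Program.} 160, 2016.

\bibitem{BPZ} G.~Braun, S.~Pokutta and D.~Zink. Affine reductions for LPs and SDPs. \emph{Math. Program.} 173, 2019.

\bibitem{BCR} J.~Brown-Cohen and P.~Raghavendra. Extended formulation lower bounds for refuting random CSPs. In \emph{Proc. SODA}, 2020.

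\bibitem{FK} U.~Feige and R.~Krauthgamer. The probable value of the Lov\'asz--Schrijver relaxations for maximum independent set. \emph{SIAM J. Comput.} 32, 2003.

\bibitem{GR} E.~Gaar and F.~Rendl. A computational study of exact subgraph based SDP bounds for Max-Cut, stable set and coloring. \emph{Math. Program.} 183, 2020.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.

\bibitem{Ju} F.~Juh\'asz. The asymptotic behaviour of Lov\'asz' $\vartheta$ function for random graphs. \emph{Combinatorica} 2, 1982.

\bibitem{KPT} V.~Kaibel, K.~Pashkovich and D.~O. Theis. Symmetry matters for sizes of extended formulations. \emph{SIAM J. Discrete Math.} 26, 2012.

\bibitem{KL} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{LRS} J.~R. Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proc. STOC}, 2015.

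\bibitem{LRSm} A.~N. Letchford, F.~Rossi and S.~Smriglio. The stable set problem: clique and nodal inequalities revisited. \emph{Comput. Oper. Res.} 123, 2020.

\bibitem{Lo} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25, 1979.

\bibitem{LS} L.~Lov\'asz and A.~Schrijver. Cones of matrices and set-functions and 0--1 optimization. \emph{SIAM J. Optim.} 1, 1991.

\bibitem{Ma} A.~Martinsson. Triangle-free $d$-degenerate graphs have small fractional chromatic number. arXiv preprint, 2025.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{OAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, \url{github.com/openai/math}, 2026.

\bibitem{PP} N.~Pelleriti and S.~Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

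\bibitem{Ro} T.~Rothvo\ss. Some 0/1 polytopes need exponential size extended formulations. \emph{Math. Program.} 142, 2013.

\bibitem{Ya} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.

\end{thebibliography}

\end{document}
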